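\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Comp}{\mathcal{C}}
\newcommand{\prop}{\mathit{prop}}

\title{A Short Correctness Proof for Modular Synthesis\\ from Independent Subspecifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modular synthesis builds a reactive system by splitting its specification and solving the parts separately. Finkbeiner, Geier, and Passing showed that this is sound and complete if the parts share only input variables and their languages compose to the original language. Their proof analyzes implementations and counterstrategies separately, and it uses the determinacy of infinite games to show that the parts of a realizable specification are realizable. In this paper, we derive their theorem from two one-line calculations. The first lifts a strategy of either player to more variables. The second projects an implementation to fewer variables and takes the place of determinacy. Under the same two conditions, we obtain equirealizability of a specification and its parts for arbitrary languages, and no part needs more states than the whole. The statement about the algorithm assumes, as the original does, a synthesis procedure that returns an implementation or a counterstrategy for each part.
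\end{abstract}

\section{Introduction}

In reactive synthesis, one is given a set of permitted behaviors and asks for a program that stays within this set whatever inputs it receives. The cost of finding such a program grows quickly with the specification, so it pays to split the specification first.

The modular synthesis algorithm of Finkbeiner, Geier, and Passing~\cite{FGP21,FGP22} does this. It calls a synthesis tool once per subspecification. Then it either composes the implementations it receives or extends one counterstrategy to all variables. Their main theorem states that the answer is always correct, provided that the subspecifications share no outputs and that their languages compose to the original language~\cite[Theorems~3.1 and~3.2]{FGP22}.

The original proof has four ingredients. One argument about words shows that extended counterstrategies are correct. A second one shows that composed implementations are correct. Determinacy, i.e., the fact that an unrealizable specification has a counterstrategy, turns these two statements into an equivalence. Finally, a recursion leads from two subspecifications to any number. Determinacy is by far the deepest of the four. For $\omega$-regular specifications, it is supplied by the Büchi--Landweber theorem~\cite{BL69}. For arbitrary languages, it fails under the axiom of choice~\cite{GS53}.

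In this paper, we prove the theorem from the definitions alone. The two operations of the algorithm satisfy the same equation, so a single calculation verifies both (Lemma~\ref{lem:extension}). A second calculation replaces determinacy: To implement a subspecification, run an implementation of the whole with the foreign inputs set to false, and hide the foreign outputs (Lemma~\ref{lem:projection}). Each calculation concerns just one subset of the variables, so no recursion is needed. We keep the original notions of implementation and counterstrategy, and we verify exactly the functions that the algorithm returns.

The argument also gives slightly more. Under the two conditions above, equirealizability holds for arbitrary languages, and an $m$-state implementation of the specification yields an $m$-state implementation of every subspecification. Moreover, projection shortens the proofs of the results in~\cite{FGP22} on dropping LTL assumptions that the system cannot violate and that share no variables with the rest of the formula. In that application, we still use determinacy. We do not revisit the procedures that search for a decomposition.

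\medskip
\noindent\textbf{Related Work:}
The algorithm, the independence criterion, and the theorems reproved here are due to Finkbeiner et al.~\cite{FGP21,FGP22}. The approach is also presented in Passing's dissertation~\cite{Passing23}. Mavridou et al.\ independently reduce the realizability of a contract to that of non-interfering parts~\cite{Mavridou21}. Our comparison is with the proof in~\cite{FGP22}, the simplest one known to us. We have not examined the proofs in~\cite{Passing23,Mavridou21}.

The constructions we use are standard. It is folklore that an implementation can recompute its earlier outputs, and Pnueli and Rosner define programs on input histories alone~\cite{PR89}. Finkbeiner et al.\ restrict implementations informally when they treat assumptions~\cite[Theorem~5.2]{FGP22}, and they replay an implementation against a counterstrategy~\cite[Lemma~5.2]{FGP22}. Our projection is such a replay with constant foreign inputs. What we add is the organization of the proof: One lemma serves both players, and projection removes determinacy from the main argument.

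We state independence as a membership test. This is the join of relational algebra, which Oca, Hermo, and Bolotov use to characterize independent sets of outputs~\cite{OHB23}. Their aim is to compute such sets, refining a method of Iannopollo et al.~\cite{ITS18}.

\section{Preliminaries}

\paragraph{Words and Specifications.}
Let $V$ be a finite set of variables, partitioned into inputs~$I$ and outputs~$O$. A word over $W \subseteq V$ is a finite or infinite sequence $\sigma = \sigma_1\sigma_2\dots$ of subsets of~$W$. It is also a word over~$V$, in which the variables outside of $W$ are always false. We write $\sigma_{<n}$ for $\sigma_1\dots\sigma_{n-1}$. Unions and intersections apply to words letter by letter and to pairs component by component. A specification $s$ over $W$ has a language $\Lang(s) \subseteq (2^W)^\omega$, which may be any set of infinite words.

\paragraph{Implementations and Counterstrategies.}
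An \emph{implementation} over $W$ is a function $f\colon (2^W)^* \times 2^{I\cap W} \to 2^{O\cap W}$. An \emph{environment strategy} over $W$ is a function $g\colon (2^W)^* \to 2^{I\cap W}$. We call both \emph{strategies}. The two kinds differ in the variables $D$ they control and in their \emph{view} $v_n(\sigma)$ of a word at step $n$:
\[
\begin{array}{lll}
\text{implementation:} & D = O, & v_n(\sigma) = (\sigma_{<n},\, \sigma_n \cap I),\\[2pt]
\text{environment strategy:} & D = I, & v_n(\sigma) = \sigma_{<n}.
\end{array}
\]
In both cases, $v_n(\sigma \cap X) = v_n(\sigma) \cap X$ for every $X \subseteq V$. For a strategy $p$ over $W$, the set $\Comp(p)$ of \emph{compatible} words consists of the infinite words $\sigma$ over $W$ with $p(v_n(\sigma)) = \sigma_n \cap D$ for all $n \geq 1$. Let $s$ be a specification over $W$. An implementation $f$ \emph{realizes} $s$ if $\Comp(f) \subseteq \Lang(s)$, and $s$ is \emph{realizable} if there is such an~$f$. An environment strategy $g$ is a \emph{counterstrategy} for $s$ if no word of $\Comp(g)$ lies in $\Lang(s)$.

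\paragraph{Runs.}
Let $f$ be an implementation over $V$ and let $x$ be a word over $I$. The \emph{run} $f[x]$ is the word $\sigma$ of the same length as $x$ with $\sigma_n = x_n \cup f(\sigma_{<n}, x_n)$ at every position $n$. Thus, $f[x] \cap I = x$ and $f[x]_{<n} = f[x_{<n}]$. If $x$ is infinite, then $f[x] \in \Comp(f)$.

\section{Modular Synthesis}\label{sec:modular}

In this section, we prove the main theorem. Algorithm~\ref{alg:modular} restates the algorithm of~\cite{FGP22} from the point at which the subspecifications have been chosen, with both return values written out. The procedure \texttt{synthesize} is a black box. The function in the last line is called the \emph{composition} of the implementations $p_1,\dots,p_k$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{subspecifications $s_1,\dots,s_k$ over $V_1,\dots,V_k$}
\KwOut{an implementation or an environment strategy over $V$}
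$p_j \leftarrow \texttt{synthesize}(s_j)$ for $j = 1,\dots,k$\;
\If{\upshape some $p_j$ is a counterstrategy}{
  choose such a $j$ and any $\mu \subseteq I \setminus V_j$\;
  \Return{\upshape the function $h \mapsto p_j(h \cap V_j) \cup \mu$}\;
}
\Return{\upshape the function $(h,a) \mapsto \bigcup_{j=1}^k p_j(h \cap V_j,\, a \cap V_j)$}\;
\caption{Modular Synthesis~\cite{FGP22}}\label{alg:modular}
\end{algorithm}

Intuitively, in either branch the result behaves like $p_j$ on the variables in $V_j$. This is the only property of the result that we need:

\begin{definition}[Extension]
A strategy $p$ over $V$ \emph{extends} a strategy $q$ of the same kind over $W \subseteq V$ if $p(z) \cap W = q(z \cap W)$ for every argument $z$ of $p$.
\end{definition}

\begin{lemma}\label{lem:extension}
Let $p$ extend a strategy $q$ over $W$. If $\sigma \in \Comp(p)$, then $\sigma \cap W \in \Comp(q)$.
\end{lemma}
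\begin{proof}
For all $n$, we have
\[
q(v_n(\sigma \cap W)) = q(v_n(\sigma) \cap W) = p(v_n(\sigma)) \cap W = (\sigma_n \cap W) \cap D. \qedhere
\]
\end{proof}

In the other direction, we pass from an implementation over $V$ to one over $W$. It is not enough to erase variables from the history. For instance, an implementation may delay an input $i$ by copying it to $o_2$ and, one step later, copying $o_2$ to $o_1$. If $o_2$ is erased, then $o_1$ is never set. We therefore recompute the history from the inputs:

\begin{definition}[Projection]
Let $f$ be an implementation over $V$. Its \emph{projection} to $W \subseteq V$ is the implementation over $W$ given by $f_W(h,a) = f(f[h \cap I],\, a) \cap W$.
\end{definition}

\begin{lemma}\label{lem:projection}
If $\tau \in \Comp(f_W)$, then $\tau = \sigma \cap W$ for some $\sigma \in \Comp(f)$.
\end{lemma}
\begin{proof}
Take $\sigma = f[\tau \cap I]$. Then $\tau$, $\sigma$, and $\sigma \cap W$ have the same inputs, and $\sigma_{<n} = f[\tau_{<n} \cap I]$. The outputs of $\tau$ and $\sigma \cap W$ agree as well, since for all $n$,
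\[
\tau_n \cap O = f_W(\tau_{<n},\, \tau_n \cap I) = f(\sigma_{<n},\, \sigma_n \cap I) \cap W = (\sigma_n \cap W) \cap O. \qedhere
\]
\end{proof}

Neither lemma mentions a specification. The specifications enter through the following criterion:

\begin{definition}[Decomposition]\label{def:decomposition}
Let $s$ be a specification over $V = V_1 \cup \dots \cup V_k$, where $V_j \cap V_\ell \subseteq I$ for $j \neq \ell$. Specifications $s_1,\dots,s_k$ over $V_1,\dots,V_k$ form a \emph{decomposition} of $s$ if, for all $\sigma \in (2^V)^\omega$,
\begin{equation}\label{eq:join}
\sigma \in \Lang(s) \quad\Longleftrightarrow\quad \sigma \cap V_j \in \Lang(s_j) \text{ for all } j.
\end{equation}
\end{definition}

This is exactly the hypothesis of~\cite[Theorem~3.2]{FGP22}. There, the $\Lang(s_j)$ are called \emph{independent sublanguages} if $\Lang(s)$ consists of the unions of words $\tau^j \in \Lang(s_j)$, one for each $j$, that agree on shared variables. But words $\tau^j$ over $V_j$ agree on shared variables and have union $\sigma$ if, and only if, $\tau^j = \sigma \cap V_j$ for all $j$. So independence is~\eqref{eq:join}.

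Each of the two lemmas now yields one direction of equirealizability:

\begin{theorem}\label{thm:equi}
Let $s_1,\dots,s_k$ be a decomposition of $s$. If $f$ realizes $s$, then $f_{V_j}$ realizes $s_j$ for all $j$. If $f_j$ realizes $s_j$ for all $j$, then the composition of $f_1,\dots,f_k$ realizes $s$. In particular, $s$ is realizable if, and only if, all $s_j$ are.
\end{theorem}
\begin{proof}
First, let $f$ realize $s$. By Lemma~\ref{lem:projection}, every word in $\Comp(f_{V_j})$ has the form $\sigma \cap V_j$ with $\sigma \in \Lang(s)$. By~\eqref{eq:join}, it lies in $\Lang(s_j)$.

Next, let each $f_j$ realize $s_j$ and let $f$ be their composition. For $\ell \neq j$, the outputs of $f_\ell$ lie outside of $V_j$, so $f$ extends $f_j$. By Lemma~\ref{lem:extension}, every $\sigma \in \Comp(f)$ satisfies $\sigma \cap V_j \in \Lang(s_j)$ for all $j$. By~\eqref{eq:join}, it lies in $\Lang(s)$.
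\end{proof}

Applying Lemma~\ref{lem:extension} to the other player completes the proof of soundness and completeness:

\begin{theorem}\label{thm:main}
Let $s_1,\dots,s_k$ be a decomposition of $s$. Suppose that $\texttt{\upshape synthesize}(s_j)$ returns an implementation realizing $s_j$ if there is one, and a counterstrategy for $s_j$ otherwise. Then Algorithm~\ref{alg:modular} returns an implementation realizing $s$ if there is one, and a counterstrategy for $s$ otherwise.
\end{theorem}
\begin{proof}
If $s$ is realizable, then by Theorem~\ref{thm:equi} all $s_j$ are realizable and the returned composition realizes $s$. Otherwise, by the same theorem, some $s_j$ is unrealizable. The algorithm then returns a function $g$ that extends a counterstrategy for such an $s_j$, since $\mu \cap V_j = \emptyset$. By Lemma~\ref{lem:extension}, every $\sigma \in \Comp(g)$ satisfies $\sigma \cap V_j \notin \Lang(s_j)$. By~\eqref{eq:join}, it lies outside of $\Lang(s)$.
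\end{proof}

Theorem~\ref{thm:equi} with $k=2$ gives~\cite[Theorem~3.1]{FGP22}, and Theorem~\ref{thm:main} is~\cite[Theorem~3.2]{FGP22}. At no point did we have to show that a counterstrategy exists for a subspecification. The only one that occurs is the one handed to the algorithm by its black box.

Since projection is explicit, it also bounds the size of the subresults. A Mealy machine has a finite set $Q$ of states, an initial state, a transition function $Q \times 2^I \to Q$, and an output function $\lambda\colon Q \times 2^I \to 2^O$. It computes the implementation $f(h,a) = \lambda(q_{h \cap I}, a)$, where $q_x$ is the state reached on the input word $x$.

\begin{corollary}
Let $s_1,\dots,s_k$ be a decomposition of $s$. If $s$ is realized by a Mealy machine with $m$ states, then so is every $s_j$.
\end{corollary}
\begin{proof}
Since $f[h \cap I] \cap I = h \cap I$, we have $f_{V_j}(h,a) = \lambda(q_{h \cap I}, a) \cap V_j$. The same machine computes this function once its input letters are restricted to $2^{I \cap V_j}$ and its outputs are intersected with $V_j$. By Theorem~\ref{thm:equi}, it realizes $s_j$.
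\end{proof}

\section{Decomposition of LTL Formulas}

In this section, we use projection to recover the results of~\cite{FGP22} on dropping assumptions. Section~\ref{sec:modular} does not depend on what follows.

Let $\prop(\varphi)$ be the set of variables of an LTL formula $\varphi$~\cite{Pnueli77}. Formulas that pairwise share only inputs form a decomposition of their conjunction, since~\eqref{eq:join} is then the semantics of $\land$. In particular, Theorem~\ref{thm:equi} with $s_2 = \mathit{true}$ shows that unused variables do not affect realizability. Hence, every logical consequence of a realizable formula is realizable.

We need one external result: \emph{Every unrealizable LTL formula has a counterstrategy.} It holds because LTL languages are $\omega$-regular~\cite{VW94} and $\omega$-regular games are determined~\cite{BL69}.

As in~\cite[Lemma~5.2]{FGP22}, we drop an assumption by simulating an environment that enforces it. To do so, we hand the inputs of the assumption to the system and then project them away:

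\begin{lemma}\label{lem:drop}
Let $\alpha$ and $\psi$ be LTL formulas without common variables, and let $\neg\alpha$ be unrealizable. If $\alpha \to \psi$ is realizable, then so is $\psi$.
\end{lemma}
\begin{proof}
Let $U = \prop(\alpha)$ and $W = \prop(\psi)$. We may assume $V = U \cup W$. Let $f$ realize $\alpha \to \psi$ and let $g$ be a counterstrategy for $\neg\alpha$ over $U$. Define an implementation with inputs $I \setminus U$ and outputs $O \cup U$ by
\[
f'(h,a) = b \cup f(h,\, a \cup b), \qquad\text{where } b = g(h \cap U).
\]
Every $\sigma \in \Comp(f')$ satisfies $\sigma_n \cap I \cap U = g(\sigma_{<n} \cap U)$ and $\sigma_n \cap O = f(\sigma_{<n}, \sigma_n \cap I)$ for all $n$. Thus, $\sigma \cap U \in \Comp(g)$ and $\sigma \in \Comp(f)$. So $\sigma$ satisfies $\alpha$ and $\alpha \to \psi$, and hence $\psi$. By Lemma~\ref{lem:projection}, applied with the new inputs and outputs, $f'_W$ realizes $\psi$. No variable of $W$ has changed its role, so $\psi$ is realizable with the original inputs and outputs.
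\end{proof}

This gives~\cite[Lemmas~5.2 and~6.1]{FGP22}: In both, the shortened formula $\psi$ implies the original one, and the original one implies $\alpha \to \psi$ for the dropped assumption $\alpha$. Together with Theorem~\ref{thm:equi}, it also lets us split a formula in assume-guarantee form:

\begin{theorem}\label{thm:ag}
Consider the LTL formulas
\[
\varphi = \bigwedge_{j=1}^k \chi_j \land \Bigl(\bigwedge_{j=0}^k \alpha_j \to \bigwedge_{j=1}^k \psi_j\Bigr)
\qquad\text{and}\qquad
\varphi_j = \chi_j \land \bigl((\alpha_0 \land \alpha_j) \to \psi_j\bigr) \quad (1 \leq j \leq k).
\]
For all distinct $j,\ell \in \{1,\dots,k\}$, let $\prop(\varphi_j) \cap \prop(\varphi_\ell) \subseteq I$ and $\prop(\varphi_j) \cap \prop(\alpha_\ell) = \emptyset$. Let $\neg(\alpha_0 \land \dots \land \alpha_k)$ be unrealizable. Then $\varphi$ is realizable if, and only if, all $\varphi_j$ are.
\end{theorem}
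\begin{proof}
First, let all $\varphi_j$ be realizable. Their conjunction is realizable by Theorem~\ref{thm:equi}, and it implies $\varphi$.

Next, let $\varphi$ be realizable and fix $j$. Let $\alpha$ be the conjunction of the $\alpha_\ell$ with $\ell \notin \{0,j\}$. Then $\varphi$ implies $\alpha \to \varphi_j$, so the latter is realizable. Moreover, $\neg\alpha$ implies $\neg(\alpha_0 \land \dots \land \alpha_k)$ and is therefore unrealizable. Since $\alpha$ and $\varphi_j$ have no common variables, $\varphi_j$ is realizable by Lemma~\ref{lem:drop}.
\end{proof}

The case $k=2$ contains~\cite[Theorem~6.1]{FGP22}, where the shared assumption $\alpha_0$ mentions only inputs. Setting $\chi_1 = \chi_2 = \mathit{true}$ as well gives~\cite[Theorem~5.2]{FGP22}.

\section{Conclusion}

We have reduced the soundness and completeness of modular synthesis, for independent subspecifications with disjoint outputs, to two opposite inclusions. On a given set of variables, an extension shows only behaviors of the strategy it extends, and a projection shows only behaviors of the implementation it comes from. The first inclusion verifies both answers of the algorithm. The second shows, without determinacy, that the parts of a realizable specification are realizable with no more states than the whole. It also yields short proofs of the known criteria for dropping LTL assumptions, where determinacy serves only to obtain an environment that enforces the assumption.

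\end{document}
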